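# Sensor network localization at randomly perturbed positions: NP-hardness at limited precision and a complexity barrier at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network is to be localized from the ranges between neighboring nodes. The usual hypothesis is that its graph is generically globally rigid, and the problem is known to be NP-hard at specially chosen positions. We ask whether the hardness persists at the generic positions that the hypothesis is about. An adversary selects the graph and the positions of $n$ nodes, every coordinate receives a Gaussian perturbation of size $n^{-c}$, and the squared ranges are reported to $B$ binary digits. For $B\ge n^{2+\varepsilon}$, in every fixed dimension, we prove that any language with a randomized, non-adaptive, honest reduction to this problem lies in $\mathrm{AM}\cap\mathrm{coAM}$. No such reduction can therefore prove NP-hardness unless the polynomial hierarchy collapses. Both high precision and global rigidity are needed. For planar disk networks and $c\ge20$, the problem is NP-hard under the same reductions when $B\le n^{1-\varepsilon}$, and at every polynomial precision when the graph is only rigid. We do not give a polynomial-time localization algorithm.

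## I. Introduction

The data of a wireless sensor network are useful only if the nodes know where they are. In range-based sensor network localization (SNL), nearby nodes measure their mutual distances, some anchor nodes have known positions, and the remaining positions must be computed. At generic positions, the ranges determine the answer exactly when the graph, with all anchor pairs added, is generically globally rigid [2], [3].

### A. Motivations and Challenges

Xu, Chen, Hong, Fidan, Parisini and Johansson [1] assume generic global rigidity and exact ranges. They formulate SNL as a potential game and seek the Nash equilibrium (NE) at which the potential vanishes. Their algorithms solve an auxiliary convex–concave problem, and its solution is the desired NE when a final duality test is passed.

The standard objection to any efficient method under these assumptions is that SNL is NP-hard even for globally rigid networks [2], [3], [4]. Those reductions place the nodes at specially chosen positions, whereas generic global rigidity is a statement about almost all positions. So it is not clear that the objection applies.

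We study this question in the smoothed model of Spielman and Teng [5], applied to the positions. The difficulty is that the solution is perturbed, rather than the input. The ranges of a globally rigid graph satisfy algebraic relations, and a reduction must produce perturbed ranges that respect these relations without knowing the positions.

### B. Contributions

The perturbation has size $\sigma=n^{-c}$, and $B$ digits of each squared range are given. Reductions are randomized, non-adaptive and honest, as specified in Definition 2.

(i) For generically globally rigid graphs in any fixed dimension and $B\ge n^{2+\varepsilon}$, smoothed SNL is not NP-hard under such reductions unless the polynomial hierarchy collapses (Theorem 1). The proof shows that nearby queries of a reduction reveal the tangent space to the set of realizable ranges, and hence the positions.

(ii) For generically globally rigid planar disk networks, $c\ge 20$ and $B\le n^{1-\varepsilon}$, it is NP-hard to find a profile of inverse-polynomially small potential (Theorem 2). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method that reads only this many digits solves all these instances.

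(iii) If the disk network is only generically rigid, the same hardness holds at every polynomial precision (Theorem 2). The barrier in (i) is thus caused by global rigidity, and not by the perturbation alone.

### C. Related work

**Hardness of SNL.** Saxe [6] proved that graph realization is NP-hard. Hardness for globally rigid networks and for disk networks is shown in [2], [3], [4]. These are worst-case results. Our construction encodes bits by reflections, as these works do, and borrows the edge-orientation logic of Hearn and Demaine [7].

**Tractable cases.** Semidefinite programming localizes networks whose realization is unique in every dimension [8]. For complete graphs, the potential has no spurious local minima after the dimension is raised [9], and one extra dimension suffices [10]. On the line, lattice reduction [11] localizes generic networks from sufficiently precise ranges [12]. We know of no counterpart for all generically globally rigid graphs in the plane. That the tangent space determines the affine class of a generic configuration is due to Connelly [13] and to Gortler, Healy and Thurston [14]. We use a quantitative form of their result.

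**Barriers to NP-hardness.** Goldreich and Goldwasser [15] gave evidence against NP-hardness of lattice approximation through interactive proofs. Bogdanov and Trevisan [16] did so for non-adaptive reductions to problems with a fixed samplable distribution. From them we take the idea of a solver that may fail on the reduction's atypical queries. Their theorem does not cover a worst-case graph with a hidden worst-case center, and Theorem 2 shows that this setting can be NP-hard. Our interactive proof is supplied by Haitner, Mahmoody and Xiao [17].

### D. Outline

Section II collects the cited results, and Section III states the problem. Section IV proves the barrier, and Section V proves the hardness results. Section VI lists what remains open. The longer proofs of lemmas are in the appendices.

## II. Preliminaries

**Notation.** The dimension $d\ge2$ is fixed, and the number $n$ of nodes is large. A configuration is a vector $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$. We write $\operatorname{dist}(p,p')$ for the least Euclidean distance between $p$ and a configuration congruent to $p'$. Truncation to $B$ binary digits is $\lfloor t\rfloor_B=2^{-B}\lfloor2^Bt\rfloor$, applied to each coordinate.

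**Graph Theory.** For a graph $G$ with edge set $E$ and $m=|E|$, put
$$\ell(p)=(\|p_i-p_j\|^2)_{ij\in E},\qquad R(p)=D\ell(p),\qquad k=dn-\tbinom{d+1}2 .$$
Then
$$\ell(p+u)=\ell(p)+R(p)u+\ell(u).\tag{1}$$
The rank of $R(p)$ is at most $k$. The graph is *generically rigid* if the rank equals $k$ at generic $p$. It is *generically globally rigid* if, for generic $p$, the equation $\ell(p')=\ell(p)$ implies that $p'$ is congruent to $p$. The second property implies the first.

A *stress* is a vector $\omega\in\mathbb R^E$ with $\omega^{\mathsf T}R(p)=0$. Its *stress matrix* is the graph Laplacian with weights $\omega$. This matrix annihilates the all-ones vector and the $d$ coordinate vectors of $p$.

*Fact 1* [14]. If $G$ is generically globally rigid, $n\ge d+2$ and $p$ is generic, then some stress matrix has rank $n-d-1$.

*Fact 2* [13], [18]. A 3-connected graph that remains generically rigid in the plane after the deletion of any edge is generically globally rigid in the plane.

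**Polynomials.**

*Fact 3* (Bézout; Milnor [19]). A system of $N$ equations of degree at most two in $N$ unknowns has at most $2^N$ nonsingular solutions. The common real zero set of any number of such polynomials has at most $3^N$ connected components.

*Fact 4* [20]. If $f\neq0$ has degree at most $\Delta$ and $g$ is a standard Gaussian vector, then $\Pr\{|f(g)|\le\eta\,(\mathbb Ef(g)^2)^{1/2}\}\le C\Delta\,\eta^{1/\Delta}$, with $C$ absolute.

**Complexity Theory.** AM is the class of languages with constant-round public-coin interactive proofs. If $\mathrm{NP}\subseteq\mathrm{coAM}$, the polynomial hierarchy collapses to its second level [21].

A *collision algorithm* is a randomized polynomial-time algorithm that uses an oracle in two rounds. First, the oracle supplies uniformly random strings. Then the algorithm submits one batch of pairs $(C,w)$, where $C$ is a Boolean circuit and $w$ is one of those strings. For each pair it receives an independent uniform string $w'$ with $C(w')=C(w)$.

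*Fact 5* [17]. Every language decided with bounded error by a collision algorithm lies in $\mathrm{AM}\cap\mathrm{coAM}$.

This is the case of depth two and constant adaptivity of their theorem on the oracle Sam.

## III. Problem formulation

### A. Sensor network localization problem

As in [1], all pairs of anchors are edges of $G$. Anchors enter through these ranges, and positions are sought up to congruence.

**Assumption 1.** The graph $G$ is generically globally rigid in $\mathbb R^d$.

Fix $c>0$ and put $\sigma=n^{-c}$. An adversary chooses $G$ and a *center* $p^0\in[-n,n]^{dn}$. The true configuration is
$$p=p^0+\sigma g,\qquad g\sim N(0,\mathrm{Id}).$$
The input is $(G,q)$ with $q=\lfloor\ell(p)\rfloor_B$. The center is not revealed. The precision $B=B(n)$ is polynomially bounded and computable in time polynomial in $n$.

The potential of the game in [1] is
$$\Phi_p(x)=\|\ell(x)-\ell(p)\|^2 .$$
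Its zeros are NEs. Under Assumption 1, they are almost surely exactly the configurations congruent to $p$.

We call $(G,p^0)$ a *disk network* if $d=2$ and the edges are the anchor pairs together with all pairs at distance at most 1 in $p^0$. We also require that no distance involving a non-anchor lies within $10^{-3}$ of 1. The perturbation then leaves the disk graph unchanged with overwhelming probability.

### B. Solvers and reductions

**Definition 1.** A *solver* is any function from inputs $(G,q)$ to rational configurations $x$. For a family of pairs $(G,p^0)$, it is

- *coarse* if, for each pair, $\Phi_p(x)\le n^{-20}$ with probability at least $1/2$;
- *accurate* if, for each pair, $\operatorname{dist}(x,p)\le2^{-n}$ with probability at least $1-1/n$.

For large $n$, every accurate solver is coarse.

**Definition 2.** A *reduction* from a language to accurate (or coarse) localization is a randomized polynomial-time oracle algorithm with three properties.

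- It is *non-adaptive*: all queries are formed before any answer is read.
- It is *honest*: for some $\beta>0$, every query on input $z$ has at least $|z|^\beta$ nodes.
- For all long enough $z$, it decides $z$ correctly with probability at least $2/3$ whenever the oracle is accurate (or coarse) on networks of those sizes.

We prove the barrier for accurate solvers and the hardness for coarse solvers. In each case this is the stronger statement.

**Problem 1.** (i) Under Assumption 1, is smoothed SNL with very precise ranges NP-hard? (ii) Does the answer change at lower precision, or without global rigidity?

## IV. A barrier to NP-hardness at high precision

In this section $B\ge n^{2+\varepsilon}$ for a fixed $\varepsilon>0$. Put
$$\alpha=\varepsilon/3,\qquad \kappa=2^{\lceil n^{2+\alpha}\rceil},$$
so that $n^{O(n^2)}\le\kappa$. A set of configurations is *rare* if it has probability $o(1/n)$, uniformly over graphs and centers. The density of $p$ is at most $\sigma^{-dn}$, so every set of volume at most $1/\kappa$ is rare.

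### A. Removing the non-convexity

Let $G$ satisfy Assumption 1. Let $I=I(G)$ be the lexicographically first set of $k$ edges whose rows in $R$ are generically independent. When $R_I(p)$ has rank $k$, there is a unique $m\times k$ matrix $J(p)$ with
$$R(p)=J(p)R_I(p).$$
Its column $J_j(p)$ gives the rate of change of all squared ranges when $\ell_j$ varies and the other ranges in $I$ are fixed.

**Step 1.** Once $J(p)$ is known, localization is linear algebra. The proof is in Appendix A.

**Lemma 1.** There are a constant $c_1$, a polynomial-time algorithm, and for each $G$ a set of *regular* configurations with rare complement, such that the following holds. If $p$ is regular and the algorithm receives $J(p)$ and $\ell(p)$ with entrywise error at most $\eta\le\kappa^{-c_1}$, it returns $x$ with $\operatorname{dist}(x,p)\le\kappa^{c_1}\eta$.

**Step 2.** Nearby range vectors reveal $J(p)$, provided that they come from nearby configurations. The next lemma, proved in Appendix B, says that they almost always do.

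**Lemma 2.** There are a constant $c_2$ and a set of *good* configurations, all regular and with rare complement, such that the following holds. If $p,p'$ are good and $r=\|\ell(p')-\ell(p)\|_\infty\le\kappa^{-c_2}$, then $\operatorname{dist}(p,p')\le\kappa^{-3}$ and
$$\big\|\ell(p')-\ell(p)-J(p)\big(\ell_I(p')-\ell_I(p)\big)\big\|_\infty\le\kappa^7r^2.\tag{2}$$

### B. Algorithm design and analysis

Let $Q$ be an arbitrary finitely supported distribution on queries $(G,q)$. A query is *valid* if $G$ satisfies Assumption 1 and $q=\lfloor\ell(p)\rfloor_B$ for some good $p$. We omit $G$ from the notation when it is fixed.

We estimate $J(p)$ by difference quotients between a query and other queries near it. There are two obstacles. The distribution $Q$ may be too concentrated to give useful differences, and most of its mass may lie on invalid queries. Working at many scales deals with both.

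Fix an integer $c_3\ge\max\{c_1+1,c_2,10\}$, and put
$$\gamma=\kappa^{-c_3},\qquad S=\lceil n^\alpha\rceil,\qquad r_s=\gamma^{3s}\quad(1\le s\le S+1).$$
Since $\log(1/r_{S+1})=O(n^{2+2\alpha})$, we have $r_{S+1}\ge2^{-B}$.

For $j\in I$, the *cell* $\mathcal C_{j,s}(q)$ consists of the queries $q'$ on the same graph such that

- $q'_i=q_i$ for all $i\in I\setminus\{j\}$, and
- $q'$ and $q$ lie in the same half-open dyadic cube of side $r_s$.

For fixed $j$, the cells form nested partitions.

**Algorithm 1 (localization from nearby queries).** The input is $(G,q)$ with $Q(G,q)>0$, and an integer $L$.

1. For each $j\in I$ and $s\le S$, draw $L$ independent queries $q'$ from $Q$ conditioned on $\mathcal C_{j,s}(q)$.
2. For each draw, form the vector $(q'-q)/(q'_j-q_j)$. Use zero if the denominator vanishes.
3. Let $\tilde J_j$ be the coordinatewise median of the $SL$ vectors formed for $j$.
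4. Apply the algorithm of Lemma 1 to $(\tilde J,q)$.

If a step is undefined, the output is zero.

We isolate two kinds of exceptional queries among the valid queries of positive mass. Such a query $q$ is *clustered* if, for some $j$ and some $s\le S$,
$$Q\big(|q'_j-q_j|\le\gamma r_s\ \big|\ q'\in\mathcal C_{j,s}(q)\big)>\tfrac1{10}.\tag{3}$$
Clustered queries may be common under $Q$, but random positions seldom produce them. The proof is in Appendix C.

**Lemma 3.** For every $Q$ and $G$, the good configurations whose data are clustered have volume at most $1/\kappa$.

Call a cell *live* if it contains a valid query. Call a cell of level $s$ *impure* if its live subcells of level $s+1$ carry less than $9/10$ of its mass. A valid query $q$ of positive mass is *spoiled* if, for some $j$, more than $S/10$ of the cells $\mathcal C_{j,1}(q),\dots,\mathcal C_{j,S}(q)$ are impure.

**Lemma 4.** Conditionally on its graph, a query drawn from $Q$ is spoiled with probability at most $k(9/10)^{S/10}$.

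*Proof.* Condition $Q$ on the graph and fix $j$. For a cell $C$, let $\nu(C)$ count its impure ancestors at strictly smaller levels. Put
$$W_s=\sum_{C\text{ live, of level }s}Q(C)\,(10/9)^{\nu(C)}.$$
The parent of a live cell is live. Passing to the live subcells of an impure cell gains a factor $10/9$ in weight and keeps less than $9/10$ of the mass. Hence $W_{S+1}\le W_1\le1$. Every valid query lies in a live cell of level $S+1$. Markov's inequality and a union bound over $j$ finish the proof. ∎

**Lemma 5.** Let $q$ be a valid query of positive mass that is neither clustered nor spoiled. With probability at least $1-ke^{-L/20}$, the output $x$ of Algorithm 1 satisfies $\operatorname{dist}(x,p)\le2^{-n}$ for every good $p$ with data $q$.

*Proof.* Call a draw $q'$ for $(j,s)$ *useful* if $\mathcal C_{j,s+1}(q')$ is live and $|q'_j-q_j|>\gamma r_s$. If $\mathcal C_{j,s}(q)$ is not impure, a draw is useful with probability at least $0.8$. For each $j$, the expected fraction of useful draws is therefore at least $0.72$. By Hoeffding's inequality, more than half are useful for every $j$, with the stated probability.

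Let $q'$ be useful. There is a good $p'$ such that $\ell(p')$ and $q'$ share a cube of side $r_{s+1}$. The same holds for $\ell(p)$ and $q$, while $\ell(p)$ and $\ell(p')$ share a cube of side $r_s$. Use (2), the bound $\|J(p)\|\le\kappa^2$ from Appendix A, and $r_s^2\le r_{s+1}$. This gives
$$\|q'-q-(q'_j-q_j)J_j(p)\|_\infty\le2\kappa^7r_{s+1}.$$
The difference quotient is thus within $2\kappa^7\gamma^2\le\gamma$ of $J_j(p)$, and so is the median. Lemma 1 gives $\operatorname{dist}(x,p)\le\kappa^{c_1}\gamma\le2^{-n}$. ∎

**Theorem 1.** Fix $d\ge2$ and $c,\varepsilon>0$. Let $\sigma=n^{-c}$ and $B\ge n^{2+\varepsilon}$. Every language that has a reduction, in the sense of Definition 2, to accurate localization under Assumption 1 lies in $\mathrm{AM}\cap\mathrm{coAM}$. In particular, SAT has no such reduction unless the polynomial hierarchy collapses to its second level.

*Proof.* Fix the reduction and a long input $z$. Pad its list of queries to a fixed power of two by repetitions, and shift the list cyclically by a uniformly random amount. Let $w$ contain all random bits, including the shift. Each position in the list now has the same marginal distribution $Q$.

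*Simulation.* A collision algorithm obtains $w$ from its oracle and computes the queries. For each position $i$ and each $(j,s)$, it builds the circuit that maps a seed to a label of the cell $\mathcal C_{j,s}$ of that seed's $i$th query. Here $j$ is read as an index into $I(G)$, and the label includes $G$. If $w'$ collides with $w$ under this circuit, the $i$th query of $w'$ has the conditional law required by Algorithm 1.

The collision algorithm answers each query by Algorithm 1, reusing the answer when a query is repeated. It then outputs the decision of the reduction. All collisions are requested in one batch.

The circuits must compute $I(G)$. Let $N$ bound the number of nodes in any query, and choose once $N$ points with random $2N^2$-bit integer coordinates. By the Schwartz–Zippel lemma and a union bound, all edge sets have their generic rank at these points, with probability $1-o(1)$. Gaussian elimination then computes $I(G)$ for every $G$.

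*A solver that matches the simulation.* Define a random function $\mathcal A$. On each query of positive mass that is not spoiled, its value is an independent run of Algorithm 1. On every other valid query, its value is a rational configuration within $2^{-n-1}$ of some good configuration with those data. Elsewhere its value is zero.

At most $2^{|w|}$ queries have positive mass. We can therefore choose a polynomial $L$ such that, with probability at least $0.99$, all runs covered by Lemma 5 succeed.

On this event, let $p$ be good, with data that are not clustered. If Algorithm 1 answers these data, the answer is within $2^{-n}$ of $p$ up to congruence, by Lemma 5. Otherwise the same conclusion follows from the first assertion of Lemma 2. All other $p$ form a rare set, by Lemmas 2 and 3. Thus $\mathcal A$ is accurate on all graphs with at least $|z|^\beta$ nodes that satisfy Assumption 1.

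*Conclusion.* With oracle $\mathcal A$, the reduction is correct with probability at least $0.99\cdot\frac23=0.66$. The simulation can be coupled to agree with this experiment unless some query is spoiled. There are polynomially many queries, each with $S\ge|z|^{\alpha\beta}$. By Lemma 4, a spoiled query occurs with probability $o(1)$.

The collision algorithm is therefore correct with probability at least $0.65$, which parallel repetition amplifies. Fact 5 completes the proof. ∎

**Remark 1.** A solver for all networks under Assumption 1 also serves any subfamily. Theorem 1 therefore covers disk networks.

**Remark 2.** Algorithm 1 needs conditional samples from $Q$, which cannot in general be drawn efficiently. Motion can supply the same information physically. Suppose that the rates of change of the squared ranges are measured at $p$ for $k$ unknown generic velocity fields, and let $V$ have these vectors as columns. Then $J(p)=VV_I^{-1}$, and Lemma 1 localizes the network in polynomial time.

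## V. NP-hardness for disk networks

**Theorem 2.** Let $d=2$, $c\ge20$, $\sigma=n^{-c}$ and $\varepsilon>0$. SAT has a reduction, in the sense of Definition 2, to coarse localization of

i) disk networks satisfying Assumption 1, if $B\le n^{1-\varepsilon}$;

ii) generically rigid disk networks, for every polynomial precision $B$.

The reduction never accepts an unsatisfiable formula. In either case, a polynomial-time coarse solver would give $\mathrm{NP}=\mathrm{RP}$.

### A. Network design

**Logic.** Satisfiability is NP-complete for formulas $\varphi$ with a planar incidence graph, clauses of size two or three, and every variable occurring once with one sign and twice with the other [22]. We treat connected components separately.

Draw the incidence graph on a grid of polynomial size, with horizontal and vertical segments [23]. A vertex of degree three forms a T, with two collinear *arms* and a *stem*. After refining the grid and rerouting locally, the stem at each variable is the edge of the literal that occurs once. Complete every bend and every clause of size two to a T by adding a short *dangling* segment. We call all these T's *gates*.

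An orientation of the segments is *admissible* if

- at each clause and each bend, some non-dangling segment points into the gate;
- at each variable, the stem points in or both arms point in.

An admissible orientation exists exactly when $\varphi$ is satisfiable. Given a satisfying assignment, direct the edges of true literals toward their clauses and the other edges toward their variables. Conversely, if an edge points into its clause, the bend condition forces it to point out of its variable. The variable condition forbids this for two opposite literals.

**Layout.** Put $b=0.99$ and $a=0.2$, and let $T$ be a large integer. In this section, *sensor* means non-anchor node. Sensors lie on $b\mathbb Z^2$. Scale one unit of the drawing to $4T$ lattice steps, give dangling segments ten steps, and put a sensor at every lattice point of the drawing. Each anchor belongs to one sensor and lies at distance $a$ from it, in the direction of an unoccupied neighboring lattice point.

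The midpoint of each ordinary segment and the free end of each dangling segment is a *switch*. It has two anchors, one on each side of the segment, and these are its *parents*.

Describe a gate in lattice coordinates, with its center at the origin and its stem pointing up.

- The *hub* is $(0,0)$. It has no anchor, and its parents are $(\pm1,0)$.
- The *elbow* is $(0,5)$. It has no anchor, and its parents are $(0,4)$ and $(0,6)$.
- The other sensors between the gate and its three switches are *guided*. Each has one anchor, below it on the arms and to its left on the stem.
- A *tail* of $T$ further guided sensors occupies $(1,5),(2,5),(3,5),(3,6),(4,6),(4,7),\dots$, continuing as a staircase. A tail sensor entered horizontally has its anchor below it. One entered vertically has its anchor to its left.

The parents of a guided sensor are its anchor and the preceding sensor. Chains run away from the switches, from the hub up to $(0,4)$, and from the elbow along the tail. Every sensor thus has two *parent edges*, and the parent relation is acyclic.

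In case i), the last sensor of each tail receives a second anchor, opposite the first. The edge to it is a *check edge*. In case ii), these anchors are omitted. Let $G$ consist of the parent edges, the check edges and the anchor pairs. The next lemma is proved in Appendix D.

**Lemma 6.** Every configuration within $0.004$ of the layout at each node forms a disk network with $G$. The graph $G$ is generically rigid, and in case i) it satisfies Assumption 1.

**Lengths.** Let $\mu>0$ be a small absolute rational constant. A switch has *amplitude* $h=\mu^9$ if its segment is the stem of a variable, and $h=\mu^{14}$ otherwise. Parent edges have their lengths from the layout, with three exceptions:

- the parent edges of a switch have length $\sqrt{a^2+h^2}$;
- those of a hub have length $\sqrt{b^2+\mu^8}$;
- those of an elbow have length $b-\theta/2$, where $\theta$ is the gate's threshold, chosen below.

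A switch must then sit at displacement $\pm h$ along its segment. This orients the segment.

At a gate, let $h_1,h_2$ be the amplitudes on the arms and $h_3$ the amplitude on the stem. Put $e_i=1$ if segment $i$ points in, and $e_i=-1$ otherwise. Define
$$s(u)=\sqrt{\mu^8+bu-u^2/4},\qquad F(e)=s(e_1h_1+e_2h_2)+e_3h_3.\tag{4}$$
Here $s(u)$ is the height to which the hub can rise when the arms give slack $u$.

On the relevant range, $\mu^{-4}/4\le s'\le\mu^{-4}$. Changing any $e_i$ from $-1$ to $1$ therefore increases $F$ by at least $2\mu^{14}$. At a variable, also $F(-1,-1,1)>F(1,1,-1)$, because $2\mu^9>4\mu^{10}$.

We can thus choose a rational $\theta=O(\mu^4)$ for each gate with two properties:

- a pattern that violates the gate's condition has $F\le\theta-\mu^{14}/2$;
- a pattern that meets it, with any dangling segment pointing in, has $F\ge\theta+\mu^{14}/2$.

Only finitely many kinds of gate occur.

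### B. Analysis of the reduction

Let $\Theta(p)\in\mathbb R^{2n}$ list the anchor coordinates and the squared lengths of the parent edges. Let $\vartheta^*$ be the vector of the values prescribed above. It is computable from $\varphi$ alone. The next lemma is proved in Appendix E.

**Lemma 7.** For small $\mu$ and large $n$, the following hold.

i) If some configuration matches the prescribed squared lengths of all parent edges and anchor pairs within $n^{-8}$, then $\varphi$ is satisfiable.

ii) If $\varphi$ is satisfiable, there is a configuration $p^*$, within $O(\mu^2)$ of the layout at each node, with $\Theta(p^*)=\vartheta^*$ and $\|D\Theta(p^*)^{-1}\|_\infty=O(n)$.

*Proof of Theorem 2.* We have $T\le n\le T|\varphi|^{O(1)}$. Choose $T$ to be a large polynomial in the input length. The reduction is then honest, and in case i) we have $B\le T/2$.

The reduction draws $\vartheta$ uniformly from the cube $\|\vartheta-\vartheta^*\|_\infty\le n^{-10}$, generating as many digits as it needs. It computes ranges as described below and queries the solver. It accepts if the answer passes the test in Lemma 7(i). Thus it never accepts an unsatisfiable formula.

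Suppose that $\varphi$ is satisfiable. In the maximum norm, $D\Theta$ is bounded near $p^*$ and is $O(1)$-Lipschitz. By Lemma 7(ii), $\Theta$ is injective within distance $\Omega(1/n)$ of $p^*$. It has an inverse $P$ on a cube of radius $\Omega(n^{-2})$ around $\vartheta^*$, with $\|DP\|_\infty=O(n)$. Put $p=P(\vartheta)$. The reduction does not know $p$.

*The law of $p$ is almost a smoothed law.* Fix $u$ with $\|u\|_\infty\le n\sigma\le n^{-19}$. The map
$$\vartheta\mapsto\Theta(P(\vartheta)+u)$$
moves points by $O(n^{-19})$ and has derivative $\mathrm{Id}+O(n^{-18})$. It is injective on the sampling cube, its Jacobian determinant is $1+o(1)$, and its image lies in a concentric cube with $1+o(1)$ times the volume. It therefore changes the uniform law by $o(1)$ in total variation.

Apply $P$ and average over $u=\sigma g$. The laws of $p$ and $p+\sigma g$ then differ by $o(1)$ in total variation. The layout is connected, so we may place it inside $[-n,n]^2$. By Lemma 6, every value of $p$ is an allowed center. Given $\lfloor\ell(p)\rfloor_B$, the solver thus returns $x$ with $\Phi_p(x)\le n^{-20}$ with probability at least $1/2-o(1)$. Such an $x$ passes the test, because the tested squared lengths of $p$ are within $O(n^{-9})$ of their prescribed values.

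*The data can be computed without $p$.* The vector $\vartheta$ gives the parent edges and anchor pairs to any polynomial precision. Only the check edges in case i) remain.

A guided sensor $v$ lies on a known circle around its anchor. Let $\tau_v$ be the unit tangent there. If the guided sensor $u$ precedes $v$, and $\rho$ is the direction of their edge, then the derivative of the position of $v$ with respect to that of $u$, in arclength, is
$$\frac{\rho\cdot\tau_u}{\rho\cdot\tau_v}.\tag{5}$$
On the staircase, the layout has $\rho\perp\tau_u$ and $\rho\parallel\tau_v$. Each staircase step therefore maps an arc of fixed small size around the layout position into the next such arc, with Lipschitz constant at most $1/2$. For small $\mu$, the true positions lie on these arcs.

The reduction starts at any point of the first arc and follows the staircase. This locates the last sensor, and hence gives the check edge, within $O(2^{-T})$.

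In both cases, all squared lengths are now known within $O(2^{-B-T/2})$. Under $p+\sigma g$, each squared length has density at most $\sigma^{-2}$ and is $O(n^2)$ with overwhelming probability. The errors therefore change some truncation with probability $n^{O(1)}2^{-T/2}+o(1)=o(1)$.

The reduction accepts with probability at least $1/2-o(1)$. Independent repetitions complete the proof. ∎

**Remark 3.** The tails make the graph globally rigid, but the satisfying assignment affects the check edges only beyond the digits reported. By Theorem 1, no construction of this kind can reach $n^{2+\varepsilon}$ digits unless the polynomial hierarchy collapses.

## VI. Concluding Remarks

At randomly perturbed positions, the complexity of SNL under generic global rigidity depends on the precision of the ranges. For planar disk networks and sufficiently small inverse-polynomial perturbations, minimizing the potential is NP-hard with $n^{1-\varepsilon}$ digits. With $n^{2+\varepsilon}$ digits, an honest non-adaptive proof of NP-hardness would collapse the polynomial hierarchy. The known NP-hardness results therefore do not exclude an efficient algorithm in the generic, noise-free setting of [1]. Such an algorithm would have to use very precise ranges.

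Three questions remain open: i) whether that algorithm exists; ii) whether the barrier extends to adaptive reductions; and iii) where the change occurs between $n$ and $n^2$ digits.

## Appendix A: Proof of Lemma 1

Let $\pi(p)$ list the last $d-i+1$ coordinates of $p_i$, for $i=1,\dots,d$. Put
$$\mathcal P=\ker\pi\cong\mathbb R^k,\qquad \Psi=(\ell_I,\pi):\mathbb R^{dn}\to\mathbb R^{dn}.$$
Every configuration is congruent to one in $\mathcal P$.

Call $p$ *nonsingular* if $p_1,\dots,p_{d+1}$ are affinely independent and $R_I(p)$ has rank $k$. This property, $\ell$ and $J$ are invariant under congruence. At a nonsingular $p$, the kernel of $R_I(p)$ consists of the infinitesimal rigid motions. If also $p\in\mathcal P$, no nonzero such motion is tangent to $\mathcal P$: its translation part would vanish, and its linear part would be both skew and triangular. So $D\Psi(p)$ is invertible there.

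We use four nonzero integer polynomials.

1. Let $f_1=\det D\Psi$. The matrix $J$ consists of the first $k$ columns of $R\,(D\Psi)^{-1}$. Hence $f_1J$ has integer polynomial entries of degree $O(n)$.

2. Let $f_2=\det A$, where $A=[p_2-p_1,\dots,p_{d+1}-p_1]$.

3. Consider the linear map $H\mapsto((p_i-p_j)^{\mathsf T}H(p_i-p_j))_{ij\in E}$ on symmetric matrices. It is injective for generic $p$: a matrix $H$ in its kernel gives an infinitesimal motion $(Hp_i)_i$, which must be rigid, so $H=0$. Let $f_3$ be a nonzero maximal minor.

4. The vectors $\omega^e=\mathbf 1_e-\sum_{j\in I}J_{ej}\mathbf 1_j$, for $e\in E$, span the stresses. Stack their stress matrices into a matrix $M(J)$ with $n$ columns, and let $M'$ consist of its last $n-d-1$ columns. By Fact 1, for generic $p$ the kernel of $M(J)$ consists of the affine functions of the positions. Such a function is zero if it vanishes at $p_1,\dots,p_{d+1}$, so $M'$ has full column rank. Let $f_4$ be a nonzero maximal minor of $f_1M'$.

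All four have degree at most $\Delta=O(n^2)$. Call $p$ *regular* if it lies in $[-2n,2n]^{dn}$ and $|f_i(p)|\ge1/\kappa$ for all $i$.

As a polynomial in $g$, $f_i(p^0+\sigma g)$ has a top-degree coefficient of modulus at least $\sigma^\Delta$. Expanding in Hermite polynomials shows that its $L^2$ norm is at least $\sigma^\Delta$. Fact 4 gives
$$\Pr\{|f_i(p)|<1/\kappa\}\le C\Delta\,\sigma^{-1}\kappa^{-1/\Delta}=2^{-\Omega(n^\alpha)}.$$
Leaving the box is also rare, so the irregular configurations are rare.

On the box, the entries of $f_1J$ are $n^{O(n)}$. A matrix with $t$ columns has least singular value at least the modulus of any $t\times t$ minor, divided by the $(t-1)$th power of its norm. At a regular $p$, this gives
$$\|D\Psi(p)^{-1}\|\le\kappa^2,\qquad \|J(p)\|\le\kappa^2.\tag{6}$$
It also shows that the singular values of $M'$, of $A$ and of the map in item 3 lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

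Put $z_i=A^{-1}(p_i-p_1)$, and let $Z$ have rows $z_i^{\mathsf T}$. Its first $d+1$ rows are known. The algorithm has three steps.

- Solve $M(J)Z=0$ for the other rows. The matrix of this system is $M'$.
- Solve $(z_i-z_j)^{\mathsf T}H(z_i-z_j)=\ell_{ij}$, $ij\in E$, for a symmetric $H$. The unique solution is $A^{\mathsf T}A$.
- Return $x_i=H^{1/2}z_i$. This configuration is congruent to $p$.

With perturbed data, solve both systems by least squares. By the singular value bounds, each step multiplies the error by at most $\kappa^{O(1)}$, provided that $\eta\le\kappa^{-c_1}$ for a large constant $c_1$. All steps can be carried out to the required accuracy in polynomial time. ∎

## Appendix B: Proof of Lemma 2

By the area formula for $\Psi$, Fact 3 and $|f_1|\ge1/\kappa$, every measurable $Y\subset\mathbb R^k$ satisfies
$$\operatorname{vol}\{p\text{ regular}:\ell_I(p)\in Y\}\le\kappa^2\operatorname{vol}(Y).\tag{7}$$
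The squared lengths of regular configurations are at most $D=16dn^2$.

Put $c_2=c_1+14$, $\lambda=\kappa^{-c_2}$ and $\eta=\kappa^{-c_1-4}$. Let $X$ be the set of regular $p$ for which some regular $p'$ has
$$\|\ell(p')-\ell(p)\|_\infty\le\lambda,\qquad \operatorname{dist}(p,p')>\kappa^{-3}.$$
The *good* configurations are the regular ones outside $X$.

*The set $X$ is rare.* Let $p\in X$, with $p'$ as above. Some entry of $J(p)-J(p')$ exceeds $\eta$ in modulus. Otherwise Lemma 1, applied to a common approximation of the data of $p$ and $p'$, would give $\operatorname{dist}(p,p')\le2\kappa^{-4}$.

By (6) and the inverse function theorem for the quadratic map $\Psi$, there is a nonsingular $p''$ with $\ell_I(p'')=\ell_I(p)$ and $\|p''-p'\|\le\kappa^3\lambda$. This move changes $J$ by at most $\kappa^8\lambda\le\eta/2$. So, for some $e\in E$ and $j\in I$,
$$|\ell_e(p)-\ell_e(p'')|\le\kappa^4\lambda,\qquad |J_{ej}(p)-J_{ej}(p'')|\ge\eta/2.\tag{8}$$
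Move both configurations into $\mathcal P$ by congruences.

The pairs of nonsingular configurations in $\mathcal P$ with a common value $t$ of $\ell_I$ form a $k$-dimensional manifold, on which $t$ is a local coordinate. Consider the map
$$(p,p'')\mapsto\big(t_{I\setminus\{j\}},\ \ell_e(p)-\ell_e(p'')\big).$$
Its Jacobian determinant with respect to $t$ is $\pm(J_{ej}(p)-J_{ej}(p''))$. Each value has at most $4^k$ preimages with nonzero determinant, because these are nonsingular solutions of $2k$ quadratic equations in $2k$ unknowns.

By the area formula, the values $t\in[0,D]^k$ that admit a pair satisfying (8) have volume at most
$$(2/\eta)\,4^kD^{k-1}\cdot2\kappa^4\lambda .$$
The sum over $e$ and $j$ is at most $\kappa^{-5}$. By (7), $\operatorname{vol}(X)\le\kappa^{-3}$.

*The expansion.* Let $p,p'$ be as in the lemma. Then $\operatorname{dist}(p,p')\le\kappa^{-3}$, by the definition of $X$. Align $p'$ optimally with $p$ and put $u=p'-p$. Optimality makes $u$ orthogonal to the infinitesimal rigid motions at $p'$. It is then orthogonal to those at $p$, because $u_i^{\mathsf T}Wu_i=0$ for skew $W$.

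By (6), $\|R_I(p)u\|\ge\kappa^{-2}\|u\|$. Also $\|\ell(u)\|\le n\|u\|^2$. Equation (1) now gives $\|u\|\le2\kappa^2\sqrt k\,r$. The vector on the left of (2) equals $\ell(u)-J(p)\ell_I(u)$, whose norm is at most $\kappa^7r^2$. ∎

## Appendix C: Proof of Lemma 3

Fix $j$ and $s$. In one cell of positive mass, consider the values $q_j$ for which (3) holds. Fewer than ten of them can be pairwise more than $2\gamma r_s$ apart, since the corresponding events are disjoint. They are therefore covered by ten intervals of length $4\gamma r_s$. As $2^{-B}\le\gamma r_s$, the real numbers that truncate to these values have measure at most $50\gamma r_s$.

For $t'\in\mathbb R^{k-1}$, put
$$\Gamma=\{p\in\mathcal P:\ell_{I\setminus\{j\}}(p)=t'\}.$$
By Sard's theorem, $\Gamma$ is empty or a smooth curve for almost every $t'$. It has at most $3^k$ components, by Fact 3.

Consider the subsets $\{\ell_e=ir_s\}$ of $\mathcal P$, for $e\in E$ and integers $0\le i\le D/r_s+1$. Each has dimension at most $k-1$, so it meets $\Gamma$ in a finite set for almost every $t'$. By Fact 3, this set has at most $3^k$ points.

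These intersections divide $\Gamma$ into $O(3^kmD/r_s)$ points and connected pieces. On each piece whose squared lengths reach $[0,D]^m$, the cell $\mathcal C_{j,s}(\lfloor\ell(p)\rfloor_B)$ is constant. For almost every $t'$, the values of $\ell_j$ that give data satisfying (3) thus have measure $O(3^kmD\gamma)$.

Integrate over $t'\in[0,D]^{k-1}$ and sum over $j$ and $s$. The values of $\ell_I$ at good configurations with clustered data have volume at most $\kappa\gamma$. By (7), these configurations have volume at most $\kappa^3\gamma\le1/\kappa$. ∎

## Appendix D: Proof of Lemma 6

In the layout, sensors at neighboring lattice points are at distance $0.99$, and other pairs of sensors are at distance at least $1.4$. The neighboring pairs are exactly the parent edges between sensors. An anchor is at distance $0.2$ from its own sensor and at least $\sqrt{a^2+b^2}=1.01$ from every other sensor. This proves the first assertion.

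Without the check edges, $G$ arises from the complete graph on the anchors by repeatedly adding a vertex of degree two. It is therefore generically rigid. For case i), we verify the hypotheses of Fact 2.

*Connectivity.* Every sensor has three paths to distinct anchors that share only their starting point. A switch or a tail end uses its two anchors and the anchor of a neighbor. A hub or an elbow uses the anchors of its three guided neighbors. Any other sensor uses its own anchor and one path through each of its two sensor neighbors. If that neighbor is a hub or an elbow, the path continues through one more guided sensor. The anchors form a clique, so $G$ is 3-connected.

*Redundancy.* An edge can be deleted without losing rigidity if it carries a nonzero stress at a generic configuration. Anchor pairs do, because they lie in copies of $K_4$.

The sensor ancestors of a tail end form a tree directed toward it. Put unit stress on the check edge, and go backward through this tree, balancing the force at each sensor with its two parent edges. Each sensor receives a nonzero force along one edge, which is generically parallel to neither parent edge. Both parent edges therefore get nonzero stress.

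The forces left on the anchors have zero sum and zero moment, so the anchor clique balances them. Every sensor belongs to one of these trees. Hence every edge carries a nonzero stress. ∎

## Appendix E: Proof of Lemma 7

**i)** The layout has diameter $O(n)$ and contains three anchors forming a fixed nondegenerate triangle. Trilateration from them shows that, after a congruence, every anchor is within $O(n^{-7})$ of its layout position. Each switch is then within $o(1)$ of one of its two prescribed positions. This defines an orientation.

Fix a gate, and use physical coordinates with its center at the origin and its stem pointing up. The following inequalities hold up to $o(1)$, since every chain has at most $n$ edges.

By the triangle inequality along the arms, the left parent of the hub has abscissa at most $-b+e_1h_1$, and the right parent has abscissa at least $b-e_2h_2$. Both have height at most zero, because their anchors are at height $-a$. Put $u=e_1h_1+e_2h_2$. One parent is at horizontal distance at least $b-u/2$ from the hub. The height of the hub is therefore at most
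$$\sqrt{b^2+\mu^8-(b-u/2)^2}=s(u).$$

Let the stem's switch be $K$ lattice steps from the gate. Its height is $Kb-e_3h_3$, and the chain from it to the hub has total length $Kb-\theta$. Hence $F(e)\ge\theta-o(1)$. By the choice of $\theta$, the gate's condition holds. The orientation is admissible, so $\varphi$ is satisfiable.

**ii)** Take an admissible orientation in which all dangling segments point in. Keep the anchors in place, set the switches accordingly, and place each other sensor from its parents.

Consider a straight guided chain whose predecessor is displaced by $\delta$ along the chain and by $\delta'$ across it. The first guided sensor is displaced by
$$\delta+O\big((|\delta'|+\delta^2)^2\big)$$
along the chain. Its displacement across the chain is of the order of the square of this amount. All anchors of the chain lie on one side, so consecutive sensors and their anchors form parallelograms. Every later sensor of the chain has exactly the same displacement.

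The parents of the hub thus move toward it by $e_ih_i+O(\mu^{36})$, and vertically by $O(\mu^{18})$. Place the hub above them. Its displacement is
$$\big(O(\mu^9),\ s(u)+O(\mu^{18})\big).$$
The lower stem chain rises by $s(u)+O(\mu^{16})$ and moves sideways by $O(\mu^8)$. The parents of the elbow are therefore at distance
$$2b-F(e)+O(\mu^{16})\le2b-\theta-\mu^{14}/4.$$
The elbow can be placed off the line through its parents, within $O(\mu^2)$ of its layout position. The straight part of the tail moves by $O(\mu^2)$, and the staircase contracts this displacement by (5). This defines $p^*$.

To bound the inverse derivative, prescribe anchor velocities and rates of change of the squared parent lengths, all at most 1 in modulus. At each sensor, the angle between the two parent edges is bounded away from $0$ and $\pi$ by a constant depending only on $\mu$. The velocities of the sensors are therefore determined one after another.

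A guided sensor has velocity $O(1)$ along its anchor edge. Between consecutive guided sensors, the tangential velocity is multiplied by (5) and then changed by $O(1)$. This factor has modulus 1 on the parallelogram chains and at most $1/2$ on the staircases. Any path in the parent relation contains only boundedly many steps of other kinds. All velocities are thus $O(n)$. ∎
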